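# A Pathwise Convergence Proof for the Stochastic Nonconvex Splitting Method for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric nonnegative matrix factorization (SymNMF) is a standard tool for clustering. Lu, Hong and Wang proposed a splitting method for the case where the matrix is seen only through a stream of samples. In this paper, we derive their theorem on convergence to stationary points, and their mini-batch rate, from one deterministic inequality with a one-page proof. No assumption is added, and the two groups of samples used by the method need not be independent of each other. For averaged samples, the same inequality gives the rate $O(1/T)$ when the output is drawn from the last half of the $T$ iterates. When it is drawn from all the iterates, the published rate $O(1/T)$ is false. We show that the exact worst-case order is $(\log T)/T$.

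## 1 Introduction

Symmetric nonnegative matrix factorization (SymNMF) seeks an entrywise nonnegative $X\in\mathbb R^{N\times K}$ such that $XX^\top$ is close to a symmetric matrix $Z$. In clustering and community detection, $Z$ records similarities and is often observed with noise. This leads to the stochastic problem

$$\min_{X\ge0}\ \tfrac12\,\mathbb E\|XX^\top-Z\|^2. \tag{1}$$

All norms in this paper are Frobenius norms.

Lu, Hong and Wang [1] solve (1) by a stochastic nonconvex splitting method, SNS-SymNMF. Their analysis rests on a series of lemmas relating the iterates, the augmented Lagrangian and the samples. They describe the use of independent samples in the two primal updates as critical to it. We show that the algorithm can be analyzed on an arbitrary bounded data sequence. Probability then enters only through the variance of a sample mean and the law of large numbers.

**Related Works.** The closest works are [1] and its deterministic predecessor [2]. We know of no other proof of the stochastic results. Our comparisons refer to the proof as outlined in [1, Section 3], since we have not consulted its supplement.

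We keep three existing ideas. Expressing the multiplier through the last primal update, so that primal descent pays for dual ascent, is standard for the nonconvex alternating direction method of multipliers (ADMM) [3, 4]. A proximal weight proportional to the squared residual appears in [1, 2, 5]. Proving boundedness first is the order chosen in [1].

Inexact ADMM has been analyzed for summable errors [6] and, path by path in a different problem, for square-summable errors [7]. Running averages have mean-square error of order $1/t$, which is not summable. We instead adapt the use of Sard's theorem in stochastic approximation; see [8] and [9, Section 3.3]. Here that argument takes a few lines and needs no limiting differential equation. Discarding early iterates to remove a logarithm is familiar from [10]. The proof of our Proposition 1 borrows the $t^{-3/2}$ drift estimate used in online dictionary learning [11].

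**Contributions of This Paper.**

- We prove Theorems 1 and 2 of [1] in full from one deterministic lemma. The proof has no conditional expectations, no separate lower bound for the Lagrangian, and no separate descent analysis for each sampling rule. It allows both primal updates to use the same samples.
- We show that Theorem 3 and Corollary 1 of [1], with the gap and output rule defined there, are false by a logarithmic factor. We prove the sharp bound. We also recover the rate $O(1/T)$ in two ways: by drawing the output from the last half of the run, or by evaluating the gap on the sampled data.

The proofs are in the supplemental materials, which follow the references. They use no result of [1] or [2].

## 2 Stochastic Nonconvex Splitting for SymNMF

### 2.1 Main Assumptions

The data are pairs $(\widehat Z_1^{(i)},\widehat Z_2^{(i)})$ of symmetric matrices, i.i.d. over $i\ge1$. The two members of a pair may be dependent. As in [1], we assume for $j=1,2$:

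- A1) $\mathbb E\widehat Z_j^{(i)}=\overline Z$;
- A2) $\mathbb E\|\widehat Z_j^{(i)}-\overline Z\|^2\le\sigma^2$;
- A3) $\|\widehat Z_j^{(i)}\|\le\mathcal Z$.

### 2.2 The Problem Formulation

Fix any $\tau>0$ and let $\mathcal Y=[0,\tau]^{N\times K}$. The theorems of [1] concern the split problem

$$\min_{X,Y}\ \tfrac12\|XY^\top-\overline Z\|^2\quad\text{s.t.}\quad X=Y,\ \ Y\in\mathcal Y. \tag{2}$$

Put $g(Y)=\frac12\|YY^\top-\overline Z\|^2$. A point $Y\in\mathcal Y$ is *stationary* if $\langle\nabla g(Y),Y'-Y\rangle\ge0$ for all $Y'\in\mathcal Y$. Equivalently, $Y=\operatorname{proj}_{\mathcal Y}[Y-\nabla g(Y)]$.

### 2.3 The Framework of SNS-SymNMF

For $W=(X,Y,\Lambda)$, the augmented Lagrangian with data $Z$ is

$$\mathcal L(W;Z)=\tfrac12\|XY^\top-Z\|^2+\langle\Lambda,X-Y\rangle+\tfrac\rho2\|X-Y\|^2, \tag{3}$$

and $\mathcal L(W)$ means $\mathcal L(W;\overline Z)$. The sign of $\Lambda$ is the one used in the updates of [1]. Equation (5) there prints the opposite sign, which would give $\nabla_X\mathcal L=-2\Lambda$ instead of $0$ at a fixed point.

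From any fixed $W_1$, the algorithm computes

$$\beta_t=\tfrac8\rho\|X_tY_t^\top-Z_2^{(t-1)}\|^2, \tag{4a}$$

$$Y_{t+1}=\arg\min_{Y\in\mathcal Y}\ \mathcal L(X_t,Y,\Lambda_t;Z_1^{(t)})+\tfrac{\beta_t}2\|Y-Y_t\|^2, \tag{4b}$$

$$X_{t+1}=\arg\min_X\ \mathcal L(X,Y_{t+1},\Lambda_t;Z_2^{(t)}), \tag{4c}$$

$$\Lambda_{t+1}=\Lambda_t+\rho(X_{t+1}-Y_{t+1}). \tag{4d}$$

Since there is no sample at time $0$, we allow any $\beta_1\ge0$. Throughout, $\rho$ satisfies the condition [1, (12)], in which we also allow equality:

$$\rho\ge8NK\tau^2. \tag{5}$$

The matrices $Z_j^{(t)}$ are formed by one of the rules in Table 1.

**Table 1: Sampling rules and their sums of squared weights $v_t$.**

| Rule | $Z_j^{(t)}$ | $v_t$ |
|---|---|---|
| Mini-batch | $\frac1L\sum_{i=(t-1)L+1}^{tL}\widehat Z_j^{(i)}$ | $\frac1L$ |
| Aggregate | $\frac1t\sum_{i=1}^t\widehat Z_j^{(i)}$ | $\frac1t$ |
| Weighted aggregate | $\frac2{t(t+1)}\sum_{i=1}^t i\,\widehat Z_j^{(i)}$ | $\frac{2(2t+1)}{3t(t+1)}\le\frac4{3t}$ |

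Each rule takes a convex combination, so $\|Z_j^{(t)}\|\le\mathcal Z$. Define the data errors by $E_j^{(t)}=Z_j^{(t)}-\overline Z$ and $\varepsilon_t^2=\|E_1^{(t)}\|^2+\|E_2^{(t)}\|^2$. Variances of independent samples add, so

$$\mathbb E\varepsilon_t^2\le2\sigma^2v_t. \tag{6}$$

## 3 Convergence Analysis

We use the optimality gap of [1]:

$$\mathcal P(W)=\big\|Y-\operatorname{proj}_{\mathcal Y}[Y-\nabla_Y\mathcal L(W)]\big\|^2+\|\nabla_X\mathcal L(W)\|^2+\|X-Y\|^2. \tag{7}$$

It is continuous, and its zeros are the Karush–Kuhn–Tucker triples of (2). Since $g(Y)=\mathcal L(Y,Y,\Lambda)$, we have $\nabla g=\nabla_X\mathcal L+\nabla_Y\mathcal L$ wherever $X=Y$. Hence

$$\mathcal P(W)=0\quad\Longrightarrow\quad X=Y\text{ is stationary and }\mathcal L(W)=g(Y). \tag{8}$$

Write $\mathcal P_t=\mathcal P(W_t)$, $\mathcal L_t=\mathcal L(W_t)$ and $d_t=\|W_{t+1}-W_t\|$. The symbols $C,C_1,C_2,\dots$ denote positive constants that depend only on $N,K,\tau,\mathcal Z,\rho$ and $W_1$. The value of $C$ may change from line to line. The output index $r$ is drawn independently of the samples.

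**Theoretical Results.** The three theorems below follow from one statement that involves no probability.

**Lemma 1.** *Suppose (5) holds, and let $\overline Z$ and all $Z_j^{(t)}$ be arbitrary matrices of norm at most $\mathcal Z$. Then $\|W_t\|\le C$ for all $t$, and for $t\ge2$,*

$$\mathcal P_t+d_t^2\le C_1(\mathcal L_t-\mathcal L_{t+1})+C_2(\varepsilon_{t-1}^2+\varepsilon_t^2). \tag{9}$$

First, summing (9) gives the mini-batch bound, which implies [1, Theorem 1].

**Theorem 1.** *Suppose A1–A3 and (5) hold. With mini-batch samples and $r$ uniform on $\{1,\dots,T\}$,*

$$\mathbb E\mathcal P_r\le\frac CT+\frac{C\sigma^2}L.$$

Second, (9) shows that when the errors are small, the Lagrangian can increase only near a stationary point. This gives the convergence theorem, which contains [1, Theorem 2].

**Theorem 2.** *Suppose A1–A3 and (5) hold. With aggregate or weighted aggregate samples:*

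1. *$\mathcal P_t\to0$ almost surely and in mean. In particular, $\mathbb E\|X_t-Y_t\|^2\to0$.*
2. *The sequence $(X_t,Y_t,\Lambda_t)$ is bounded by a deterministic constant. Almost surely, each of its limit points is a stationary point of (2).*

The proof uses only that the data are bounded and converge to $\overline Z$. Third, we have the rate for averaged samples.

**Theorem 3.** *Under the assumptions of Theorem 2, let $1\le s\le T$ and let $r$ be uniform on $\{s,\dots,T\}$. Then*

$$\mathbb E\mathcal P_r\le\frac{C\,\big(1+\sigma^2\log(T/s)\big)}{T-s+1}. \tag{10}$$

*In particular, $\mathbb E\mathcal P_r\le C(1+\sigma^2)/T$ for $s=\lceil T/2\rceil$, and $\mathbb E\mathcal P_r\le C(1+\sigma^2\log T)/T$ for $s=1$.*

Theorem 3 and Corollary 1 of [1] assert the rate $O(1/T)$ for $s=1$. Section 4 shows that the logarithm cannot be removed in that case.

We remark that the logarithm comes from evaluating the gap at $\overline Z$, which the algorithm never sees. Define the *sampled gap* $\widehat{\mathcal P}_t$ by (7) at $W_t$, with $\overline Z$ replaced by $Z_1^{(t)}$ in $\nabla_Y\mathcal L$ and by $Z_2^{(t)}$ in $\nabla_X\mathcal L$. For this gap, the published rate holds with the published output rule. This result is not needed for Theorems 1–3.

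**Proposition 1.** *Under the assumptions of Theorem 2, $\sum_{t\ge1}\mathbb E\widehat{\mathcal P}_t\le C$. Hence $\mathbb E\widehat{\mathcal P}_r\le C/T$ for $r$ uniform on $\{1,\dots,T\}$.*

## 4 A Scalar Example

**Data Set Description.** Take $N=K=1$, $\tau=2$ and $W_1=(1,1,0)$. Let all samples be independent and uniform on $\{0.9,1.1\}$. Then A1–A3 hold with $\overline Z=1$, $\sigma=0.1$ and $\mathcal Z=1.1$. The lower bound on $\tau$ required in [1, Lemma 1] also holds.

**Proposition 2.** *In this example, fix any sufficiently large $\rho$ and put $\kappa=1/(4+4\rho^2)$. For each sampling rule,*

$$\mathbb E\mathcal P_t\ge\kappa\sigma^2v_{t-1}\qquad(t\ge2).$$

*Consequently, for both aggregate rules and $r$ uniform on $\{1,\dots,T\}$,*

$$\mathbb E\mathcal P_r\ge\frac{\kappa\sigma^2\log T}{T}.$$

Thus both special cases of Theorem 3 have the best possible order in $T$. The term $\sigma^2/L$ in Theorem 1 is also necessary.

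## 5 Conclusion

The convergence of SNS-SymNMF follows from one inequality that holds on every bounded data sequence. Summing it gives the rates. Applying it at the steps where the Lagrangian crosses a level upward gives convergence to the set of stationary points. With averaged samples, the expected gap is $O(1/T)$ over the last half of the run and has exact worst-case order $(\log T)/T$ over the whole run.

## References

[1] S. Lu, M. Hong, and Z. Wang. A stochastic nonconvex splitting method for symmetric nonnegative matrix factorization. In *Proc. of AISTATS*, PMLR 54:812–821, 2017.

[2] S. Lu, M. Hong, and Z. Wang. A nonconvex splitting method for symmetric nonnegative matrix factorization: Convergence analysis and optimality. *IEEE Transactions on Signal Processing*, 65(12):3120–3135, 2017.

[3] M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM Journal on Optimization*, 26(1):337–364, 2016.

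[4] G. Li and T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM Journal on Optimization*, 25(4):2434–2460, 2015.

[5] M. Hong. Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications. arXiv:1604.00543, 2016.

[6] Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. arXiv:1511.06324, 2015.

[7] Z. Peng. Markovian nonconvex ADMM for reinforcement learning: Bellman-resolvent stability beyond smooth blocks. arXiv:2609.36859, 2026.

[8] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

[9] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. arXiv:1804.07795, 2018.

[10] A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *Proc. of ICML*, 2012.

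[11] J. Mairal, F. Bach, J. Ponce, and G. Sapiro. Online learning for matrix factorization and sparse coding. *Journal of Machine Learning Research*, 11:19–60, 2010.

[12] A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, 48:883–890, 1942.

## Supplemental Materials

Sections A–C contain the whole proof of Theorems 1–3. Sections D and E prove the two complementary propositions.

### A Proof of Lemma 1

**Boundedness.** The optimality condition of (4c), combined with (4d), reads

$$\Lambda_{t+1}=-\big(X_{t+1}Y_{t+1}^\top-Z_2^{(t)}\big)Y_{t+1}. \tag{11}$$

Let $b=\tau\sqrt{NK}$, so that $\|Y_{t+1}\|^2\le b^2\le\rho/8$. Substituting $X_{t+1}=Y_{t+1}+(\Lambda_{t+1}-\Lambda_t)/\rho$ into (11) gives

$$\|\Lambda_{t+1}\|\le b^3+\mathcal Zb+\tfrac18\big(\|\Lambda_{t+1}\|+\|\Lambda_t\|\big).$$

By induction and (4d), for all $t\ge1$,

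$$\|\Lambda_t\|\le M:=\max\big\{\|\Lambda_1\|,\tfrac43(b^3+\mathcal Zb)\big\},\qquad\|X_{t+1}-Y_{t+1}\|\le2M/\rho. \tag{12}$$

Thus $\|W_t\|\le C$. It follows that $|\mathcal L_t|$, $\mathcal P_t$, $d_t$ and $\beta_{t+1}$ are also at most $C$.

**Descent.** Fix $t\ge2$. Write $\Delta X=X_{t+1}-X_t$, and likewise $\Delta Y$ and $\Delta\Lambda$. Put

$$U=X_t\,\Delta Y^\top,\qquad V=\Delta X\,Y_{t+1}^\top,\qquad D=Z_2^{(t)}-Z_2^{(t-1)},$$

$$Q=\tfrac12\|U\|^2+\tfrac12\|V\|^2+\beta_t\|\Delta Y\|^2.$$

Subtracting consecutive instances of (11) gives

$$-\Delta\Lambda=(U+V-D)Y_{t+1}+\big(X_tY_t^\top-Z_2^{(t-1)}\big)\Delta Y.$$

Use $\|Y_{t+1}\|^2\le\rho/8$ and (4a), and then apply Cauchy–Schwarz with the vector $(\sqrt2,\sqrt2,\sqrt2,1)$:

$$\|\Delta\Lambda\|^2\le\frac\rho8\Big(\|U\|+\|V\|+\|D\|+\sqrt{\beta_t}\,\|\Delta Y\|\Big)^2\le\frac{7\rho}8\Big(Q+\tfrac12\|D\|^2\Big). \tag{13}$$

If $u^+$ minimizes a quadratic $q$ over a convex set containing $u$, then $q(u)-q(u^+)$ is at least the second-order part of $q$ evaluated at $u-u^+$. Apply this to (4b) and (4c). Since $\mathcal L(W;Z)-\mathcal L(W)$ equals $-\langle Z-\overline Z,XY^\top\rangle$ plus a term independent of $W$, we obtain

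$$\mathcal L_t-\mathcal L(X_t,Y_{t+1},\Lambda_t)\ge\tfrac12\|U\|^2+\big(\tfrac\rho2+\beta_t\big)\|\Delta Y\|^2-\langle E_1^{(t)},U\rangle,$$

$$\mathcal L(X_t,Y_{t+1},\Lambda_t)-\mathcal L(X_{t+1},Y_{t+1},\Lambda_t)\ge\tfrac12\|V\|^2+\tfrac\rho2\|\Delta X\|^2-\langle E_2^{(t)},V\rangle.$$

The dual step increases $\mathcal L$ by $\|\Delta\Lambda\|^2/\rho$, whereas $Q\ge\frac8{7\rho}\|\Delta\Lambda\|^2-\frac12\|D\|^2$ by (13). Adding the three steps, with $c=\min\{\rho/2,1/(7\rho)\}$, gives

$$c\,d_t^2\le\mathcal L_t-\mathcal L_{t+1}+\langle E_1^{(t)},U\rangle+\langle E_2^{(t)},V\rangle+\tfrac12\|D\|^2. \tag{14}$$

By boundedness, the two inner products sum to at most $C\varepsilon_td_t\le\frac c2d_t^2+C\varepsilon_t^2$. Also $\frac12\|D\|^2\le\varepsilon_{t-1}^2+\varepsilon_t^2$. Therefore

$$\tfrac c2\,d_t^2\le\mathcal L_t-\mathcal L_{t+1}+C(\varepsilon_{t-1}^2+\varepsilon_t^2). \tag{15}$$

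**The Gap.** By (4b)–(4d), the following three matrices are zero:

$$Y_{t+1}-\operatorname{proj}_{\mathcal Y}\big[Y_{t+1}-\nabla_Y\mathcal L(X_t,Y_{t+1},\Lambda_t;Z_1^{(t)})-\beta_t\Delta Y\big],$$

$$\nabla_X\mathcal L(X_{t+1},Y_{t+1},\Lambda_t;Z_2^{(t)}),\qquad X_{t+1}-Y_{t+1}-\Delta\Lambda/\rho.$$

The projection is nonexpansive, $\beta_t\le C$, and the polynomial map $\nabla\mathcal L$ is Lipschitz in $(W,Z)$ on bounded sets. So replacing $W_{t+1}$ by $W_t$, which removes the $\Delta$ terms, changes each matrix by at most $Cd_t$. Then replacing $Z_j^{(t)}$ by $\overline Z$ changes each by at most $C\varepsilon_t$. The results are the three matrices in (7) at $W_t$. Hence

$$\widehat{\mathcal P}_t\le Cd_t^2,\qquad\mathcal P_t\le C(d_t^2+\varepsilon_t^2). \tag{16}$$

Combining (15) and (16) proves (9). ∎

### B Proof of Theorems 1 and 3

Sum (9) over $s<t\le T$. The Lagrangian terms telescope, and $|\mathcal L_t|$, $\mathcal P_s$ and $\varepsilon_s$ are at most $C$. Taking expectations and using (6),

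$$\sum_{t=s}^T\mathbb E\mathcal P_t\le C+C\sigma^2\sum_{s<t\le T}v_t.$$

The last sum is at most $T/L$ for mini-batches, and at most $\frac43\log(T/s)$ for both aggregate rules. Divide by $T-s+1$, taking $s=1$ for Theorem 1. ∎

### C Proof of Theorem 2

We use Sard's theorem [12] in this form: *if $p:\mathbb R^n\to\mathbb R$ is infinitely differentiable, then $\{p(x):\nabla p(x)=0\}$ has Lebesgue measure zero.*

At a stationary $Y$, the partial derivative of $g$ vanishes in every entry that lies strictly between $0$ and $\tau$. So either $Y$ is a vertex of $\mathcal Y$, or $g(Y)$ is a critical value of one of the finitely many polynomials obtained from $g$ by fixing some entries (possibly none) at $0$ or $\tau$. By (8), the set

$$\mathcal V=\{\mathcal L(W):\mathcal P(W)=0\}$$

therefore has measure zero.

Next, $\varepsilon_t\to0$ almost surely. Indeed, the strong law of large numbers gives $A_t:=\sum_{i\le t}(\widehat Z_j^{(i)}-\overline Z)=o(t)$. For the weighted rule, it follows that $\sum_{i\le t}i(\widehat Z_j^{(i)}-\overline Z)=tA_t-\sum_{i<t}A_i=o(t^2)$. Fix a sample path on which $\varepsilon_t\to0$.

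Suppose the bounded sequence $\mathcal L_t$ does not converge. Choose $a\notin\mathcal V$ strictly between its lower and upper limits. There are infinitely many $t$ with

$$\mathcal L_t\le a<\mathcal L_{t+1}.$$

Along these $t$, the first term on the right of (9) is negative, so $\mathcal P_t\to0$ and $d_t\to0$. Along a further subsequence, $W_t$ and $W_{t+1}$ converge to a common limit $W^*$. Then $\mathcal P(W^*)=0$ and $\mathcal L(W^*)=a$, which contradicts $a\notin\mathcal V$.

So $\mathcal L_t$ converges, and (9) gives $\mathcal P_t\to0$ along the whole sequence. By continuity and (8), every limit point is stationary. Lemma 1 gives the deterministic bound on $W_t$, and bounded convergence gives $\mathbb E\mathcal P_t\to0$. ∎

### D Proof of Proposition 1

Both aggregate rules satisfy

$$E_j^{(t)}-E_j^{(t-1)}=\gamma_t\big(\widehat Z_j^{(t)}-\overline Z-E_j^{(t-1)}\big), \tag{17}$$

with $\gamma_t=1/t$ or $\gamma_t=2/(t+1)$. Hence $\|D\|\le C/t$ in (14).

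Each $E_j^{(t)}$ is a sum of $t$ independent centered terms of norm at most $C/t$. In the expansion of $\|E_j^{(t)}\|^4$, a product has mean zero if some index occurs exactly once, and at most $3t^2$ other products remain. So $\mathbb E\varepsilon_t^4\le Ct^{-2}$, and in particular $\mathbb E\varepsilon_t\le Ct^{-1/2}$.

Put $S_1^{(t)}=\frac12Y_tY_t^\top$ and $S_2^{(t)}=\frac12X_tX_t^\top$. For symmetric $E$,

$$\langle E,S_1^{(t+1)}-S_1^{(t)}\rangle=\big\langle E,\tfrac12(Y_t+Y_{t+1})\Delta Y^\top\big\rangle,$$

$$\langle E,S_2^{(t+1)}-S_2^{(t)}\rangle=\big\langle E,\tfrac12\Delta X(X_t+X_{t+1})^\top\big\rangle.$$

By (4d), the matrices $X_t,X_{t+1},Y_t,Y_{t+1}$ lie within $Cd_t$ of one another. Therefore

$$\langle E_1^{(t)},U\rangle+\langle E_2^{(t)},V\rangle\le\sum_{j=1}^2\langle E_j^{(t)},S_j^{(t+1)}-S_j^{(t)}\rangle+C_3\varepsilon_td_t^2.$$

The last term is at most $\frac c2d_t^2$ if $C_3\varepsilon_t\le c/2$. Otherwise it is at most $C\varepsilon_t^4$, because $d_t\le C$. Thus (14) gives, for $t\ge2$,

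$$\tfrac c2d_t^2\le\mathcal L_t-\mathcal L_{t+1}+\sum_{j=1}^2\langle E_j^{(t)},S_j^{(t+1)}-S_j^{(t)}\rangle+C(\varepsilon_t^4+t^{-2}).$$

Sum over $2\le t\le T$. Summation by parts turns the inner products into bounded boundary terms plus the terms $-\langle E_j^{(t)}-E_j^{(t-1)},S_j^{(t)}\rangle$. The matrix $S_j^{(t)}$ depends only on samples of index less than $t$. By (17), each such term therefore has expectation

$$\gamma_t\,\mathbb E\langle E_j^{(t-1)},S_j^{(t)}\rangle\le Ct^{-3/2}.$$

All the bounds are summable, so $\sum_t\mathbb Ed_t^2\le C$. The claim follows from (16) and $\widehat{\mathcal P}_1\le C$. ∎

This argument also shows that $d_t\to0$ almost surely. With (16), it gives a second proof of Theorem 2 that does not use Sard's theorem.

### E Proof of Proposition 2

We use lower-case letters for scalars. The constants in $O(\cdot)$ below are independent of $t$, of the sample path and of $\rho\ge32$.

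We first show that $y_t\ge\frac12$ for all $t$. By (12), $|\lambda_t|\le14$ and $|x_t-y_t|\le28/\rho$. The update (4b) is

$$y_{t+1}=\operatorname{proj}_{[0,2]}\Big[y_t+\frac{h_t}{x_t^2+\rho+\beta_t}\Big],\qquad h_t=(z_1^{(t)}-x_ty_t)x_t+\lambda_t+\rho(x_t-y_t).$$

Thus $h_t=O(1)$ and $y_{t+1}-y_t=O(1/\rho)$.

For $t\ge2$ we have $\rho(x_t-y_t)=\lambda_t-\lambda_{t-1}$, and (11) gives $\lambda_t=(z_2^{(t-1)}-x_ty_t)y_t$. The latter formula also holds for $t=1$ if we read $z_2^{(0)}$ as $1$. Hence, for $t\ge2$,

$$h_t=\big(z_1^{(t)}+2z_2^{(t-1)}-z_2^{(t-2)}-2y_t^2\big)y_t+O(1/\rho)\ge(1.6-2y_t^2)\,y_t-O(1/\rho).$$

On $[\frac12,\frac34]$ we have $(1.6-2y^2)y>0.2$. So for large $\rho$, if $y_t\in[\frac12,\frac34]$, then $h_t>0$ and $y_{t+1}\ge y_t$. If instead $y_t>\frac34$, then $y_{t+1}\ge\frac34-O(1/\rho)\ge\frac12$. Since $y_1=1$, induction gives $y_t\ge\frac12$ for all $t$.

Now let $t\ge2$. By (11),

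$$(z_2^{(t-1)}-1)\,y_t=\nabla_x\mathcal L(W_t)-\rho(x_t-y_t).$$

Cauchy–Schwarz and (7) give $\frac14(z_2^{(t-1)}-1)^2\le(1+\rho^2)\mathcal P_t$. Taking expectations yields $\mathbb E\mathcal P_t\ge\kappa\sigma^2v_{t-1}$. For both aggregate rules $v_t\ge1/t$, and $\sum_{t=2}^T1/(t-1)\ge\log T$. This proves the second claim. ∎
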